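# The Price of Certifying Fault-Tolerant Redundant Assignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Minimum Fault-Tolerant Congestion problem of Fotakis and Spirakis, messages are replicated on parallel channels that fail independently. All messages must be delivered with probability at least $1-\epsilon$, and the maximum channel load is to be minimized. Since the reliability of an assignment is $\#\mathcal P$-hard to compute, we ask how much extra congestion must be paid for an assignment that has a short proof of meeting the constraint exactly. For identical capacity channels with rational failure probabilities given in binary, the answer is a factor of $3/2$, unless $\mathcal{NP}=\mathcal{NP}^{\mathcal{PP}}$.

We show that every assignment on such channels can be replaced by one that is at least as reliable, has at most $3/2$ times the congestion, and has a reliability computable in polynomial time. This gives a $3/2$-approximation algorithm that uses an $\mathcal{NP}$ oracle. Conversely, deciding whether congestion two is achievable is $\mathcal{NP}^{\mathcal{PP}}$-complete, even for unit size messages and identical capacities. This settles the complexity of the problem, which Fotakis and Spirakis left open. The hard instances have exponentially small failure probabilities.

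**Keywords:** Fault-tolerance, redundant assignments, counting hierarchy, approximation thresholds.

## 1 Introduction

Someone who commissions a system built from faulty components needs a good design, and also a reason to believe that the design is as reliable as promised. In most optimization problems the second requirement is free, because feasibility is easy to check. Under random faults, checking a design is a counting problem, and insisting on a design that can be checked may exclude the best ones.

We study this effect in the model of Fotakis and Spirakis [1]. Each message is copied to some of $n$ parallel channels, and channel $i$ fails independently with probability $f_i$. The goal is to minimize the congestion, subject to delivering all messages with probability at least $1-\epsilon$. For identical capacities, they give a polynomial-time 4-approximation algorithm. It returns a *partition assignment*, in which any two messages use equal or disjoint channel sets, so the reliability is given by a product formula. For a general assignment, computing the reliability is $\#\mathcal P$-hard [1, 2]. This suggests the following question. If the designer has unlimited time, but must convince a polynomial-time checker, how close to the optimal congestion can the designer get?

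We answer this question for identical capacities. Partition assignments may lose a factor arbitrarily close to 2. We show that the loss drops to $3/2$, for arbitrary message sizes, if we also allow assignments with $O(\log n)$ distinct channel sets. These too can be evaluated exactly in polynomial time.

We then show that no method of certification does better, unless $\mathcal{NP}=\mathcal{NP}^{\mathcal{PP}}$. For unit size messages and identical capacities, it is $\mathcal{NP}^{\mathcal{PP}}$-complete, under many-one reductions, to decide whether two messages per channel suffice. Such an instance consists only of the number of messages, a list of probabilities, and $\epsilon$. The reduction therefore has to make a graph emerge from a list of numbers. Together, the two results show that approximating the optimal congestion within a factor $\rho$ is $\mathcal{NP}^{\mathcal{PP}}$-complete for $1\le\rho<3/2$, and $\mathcal{NP}$-complete for $3/2\le\rho<2$.

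The lower bound uses failure probabilities and an $\epsilon$ that are exponentially small, though of polynomial bit length. It also depends on the constraint being exact. If $\epsilon$ may be exceeded by a factor $1+\delta$, any assignment can be checked in randomized polynomial time [3].

We are not aware of earlier work on the price of certification in this model. The strongest published hardness result that we know for the optimization problem is the $\mathcal{NP}$-hardness in [1]. Section 7 of [1] asks whether the problem lies in the Polynomial Hierarchy, and whether it is complete, especially for related capacities, for a class denoted there by $\mathcal{NP}^{\#\mathcal P[1,\mathrm{comp}]}$. The complete problem given there for that class is a form of E-MAJSAT, which is $\mathcal{NP}^{\mathcal{PP}}$-complete [4]. Thus the second question has a positive answer already for identical capacities, and the first has a negative answer unless the hierarchy collapses. Evaluating a *given* assignment of congestion two amounts to counting weighted edge covers, whose hardness is known (e.g. [5]). That says nothing about optimal assignments, which could conceivably always be easy to evaluate. For a related storage problem with erasure codes and a hard objective function, an approximation scheme is given in [6].

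Several of our tools are borrowed. The upper bound uses Finner's inequality [7], sampling of small supports as in [8], linear grouping and configuration programs from Bin Packing [9, 10], and the idea of reserving one extra item per bin from Bin Covering [11]. The lower bound uses a change of basis in the spirit of the loop series [12] and of holographic algorithms [13]. It also uses auxiliary spins to create interactions [14], and the replacement of edges by paths [15, 5].

Section 2 contains the definitions. Section 3 proves the upper bound of $3/2$, and Section 4 proves $\mathcal{NP}^{\mathcal{PP}}$-completeness. Section 5 combines the two results, and Section 6 lists some open problems.

## 2 Notation and Definitions

Let $K$ be a set of $n$ channels. Throughout the paper, all channels have unit capacity. Channel $i$ fails independently with probability $f_i\in(0,1)$, and for $K'\subseteq K$ we write $\Pr[K']=1-\prod_{i\in K'}f_i$. Let $M$ be a set of $m$ messages of positive integer sizes $s_j$, with total size $S_{\rm tot}$ and largest size $s_{\max}$. All input numbers are rational and written in binary.

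### 2.1 Minimum Fault-Tolerant Congestion

An *assignment* $\phi$ gives each message $j$ a non-empty set $\phi(j)\subseteq K$. Its *reliability* $\Pr[\phi]$ is the probability that every set $\phi(j)$ contains an active channel. Its *congestion* is
$$\mathsf{Cong}(\phi)=\max_{i\in K}\sum_{j:\,i\in\phi(j)}s_j .$$

**Definition 2.1. (Minimum Fault-Tolerant Congestion [1], identical capacities)**
INSTANCE: Channels $K$, messages $M$, and $\epsilon$ with $\prod_{i\in K}f_i\le\epsilon<1$.
FEASIBLE SOLUTION: A *fault-tolerant* assignment, that is, one with $\Pr[\phi]\ge1-\epsilon$.
OBJECTIVE: Minimize $\mathsf{Cong}(\phi)$. The optimum is denoted by $\mathsf{Cong}^\star$.

Deciding whether $\mathsf{Cong}^\star\le\Lambda$ is in $\mathcal{NP}^{\#\mathcal P}=\mathcal{NP}^{\mathcal{PP}}$: guess $\phi$ and obtain $\Pr[\phi]$ from the oracle.

**Definition 2.2. ($\rho$-Gap Congestion)**
INSTANCE: An instance as above and an integer $\Lambda$, with the promise that $\mathsf{Cong}^\star\le\Lambda$ or $\mathsf{Cong}^\star>\rho\Lambda$.
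QUESTION: Is $\mathsf{Cong}^\star\le\Lambda$?

We say that this problem belongs to a class if some language of the class answers correctly whenever the promise holds.

### 2.2 Certified Assignments

A *certification scheme of overhead $\rho$* is a deterministic polynomial-time algorithm that reads an instance, an assignment, and a proof of polynomial length. It accepts only fault-tolerant assignments. For every instance, it accepts some assignment of congestion at most $\rho\,\mathsf{Cong}^\star$, with some proof.

For a constant $C$, we call an assignment *$C$-simple* if it is a partition assignment or uses at most $C\ln(2n)$ distinct channel sets. The reliability of a $C$-simple assignment can be computed exactly in polynomial time. In the first case it is a product. In the second case, inclusion-exclusion over the distinct sets has at most $(2n)^C$ terms.

The following example shows that partition assignments alone cannot give an overhead below 2. Take $m$ unit size messages, $m$ even, and $m$ channels with failure probability $f=1/(2m)$. Let $\epsilon=f^{m/2}/2$. Assigning message $j$ to the channels $j,\ldots,j+m/2 \pmod m$ gives congestion $m/2+1$ and failure probability at most $mf^{m/2+1}=\epsilon$. A partition assignment with two or more groups fails with probability at least $f^{m/2}>\epsilon$. Hence every fault-tolerant partition assignment has congestion $m$.

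## 3 Simple Assignments on Identical Capacity Channels

The upper bound rests on two lemmas, whose proofs are deferred to Sections 3.1 and 3.2. The first is useful when a channel can carry a constant fraction of the total size.

**Lemma 3.1.** *Let $\mathsf{Cong}(\phi)=\Lambda$ and $0<\delta\le1$. There is an assignment $\psi$ with $\Pr[\psi]\ge\Pr[\phi]$ and $\mathsf{Cong}(\psi)\le(1+\delta)\Lambda$ that uses at most $1+6\delta^{-2}(S_{\rm tot}/\Lambda)\ln(2n)$ distinct channel sets.*

The second lemma turns a large fractional packing of channel sets into almost as many disjoint groups, with no loss of reliability.

**Lemma 3.2.** *Let $\phi$ be an assignment, and let $x_j\ge0$ satisfy $\sum_{j:\,i\in\phi(j)}x_j\le1$ for every channel $i$. Let $\nu=\sum_jx_j>0$ and $q=\lceil\nu^{1/3}\rceil$. There are $k\ge\nu-3q^2-2$ disjoint non-empty groups $K_1,\ldots,K_k\subseteq K$ with $\prod_{l=1}^k\Pr[K_l]\ge\Pr[\phi]$.*

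**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every assignment $\phi$ of messages of arbitrary sizes to identical capacity channels, there is a $C$-simple assignment $\psi$ with $\Pr[\psi]\ge\Pr[\phi]$ and $\mathsf{Cong}(\psi)\le\frac32\mathsf{Cong}(\phi)$.*

**Proof.** Let $\Lambda=\mathsf{Cong}(\phi)$, so that $s_{\max}\le\Lambda$. Define
$$\nu=\max\Big\{\sum_{j\in M}x_j:\ x\ge0,\ \ \sum_{j\in J}x_j\le1\text{ whenever }\sum_{j\in J}s_j\le\Lambda\Big\}.$$
By duality, $\nu$ is the value of the configuration linear program for packing the messages into bins of size $\Lambda$. Karmarkar and Karp [10] proved that an integral packing into $P\le\nu+O(1+\log^2\nu)$ bins exists. An optimal $x$ satisfies the hypothesis of Lemma 3.2, which gives $k\ge\nu-O(\nu^{2/3})$ groups. Fix an absolute constant $\nu_0$ such that $\nu\ge\nu_0$ implies $k\ge3P/4$.

*Few bins.* Suppose that $\nu<\nu_0$. The vector $x_j=s_j/\Lambda$ is feasible, so $S_{\rm tot}/\Lambda<\nu_0$. Lemma 3.1 with $\delta=1/2$ proves the claim with $C=24\nu_0+2$.

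*Many bins.* Suppose that $\nu\ge\nu_0$. Call a message *large* if its size exceeds $\Lambda/2$, and call a bin *light* if it has no large message. A light bin splits into at most three parts of size at most $\Lambda/2$: a longest prefix of size at most $\Lambda/2$, the next message, and the rest.

Let $r$ be the smaller of $\lfloor P/4\rfloor$ and the number of light bins. Split $r$ light bins, and add their parts to distinct bins among the other $P-r\ge3r$. Every remaining bin now holds at most $3\Lambda/2$.

If $r=\lfloor P/4\rfloor$, then $\lceil3P/4\rceil\le k$ bins remain. We assign each of them to its own group from Lemma 3.2.

Otherwise, each remaining bin contains a large message $j$, and we assign the whole bin to $\phi(j)$. These sets are disjoint, since two large messages cannot share a channel in $\phi$. They all occur in $\phi$, so the reliability does not decrease.

In both cases we obtain a partition assignment with the required properties. □

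*Remark.* The loss of $3/2$ is caused by messages that are large relative to the congestion. Fix $\delta\in(0,1]$ and take $x_j=s_j/\Lambda$. If $S_{\rm tot}/\Lambda$ is large enough in terms of $\delta$, Lemma 3.2 gives at least $S_{\rm tot}/((1+\delta)\Lambda)$ groups, on which we run List Scheduling. Otherwise we use Lemma 3.1. This yields a $C(\delta)$-simple assignment, at least as reliable as $\phi$, of congestion at most $(1+\delta)\Lambda+s_{\max}$.

### 3.1 The Proof of Lemma 3.1

**Proof.** Let $b=\delta^2\Lambda/(6\ln(2n))$. Each message of size at least $b$ forms a bundle by itself. Group the other messages into bundles of size less than $2b$, all but at most one of size at least $b$. There are at most $1+S_{\rm tot}/b$ bundles.

Each bundle independently picks one of its messages $j$, with probability proportional to $s_j$, and all its messages are assigned to $\phi(j)$. The resulting assignment uses only sets that occur in $\phi$, so it is at least as reliable as $\phi$.

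The expected load of a channel equals its load under $\phi$. The random part of the load is a sum of independent variables with values in $[0,2b]$ and total variance at most $2b\Lambda$. By Bernstein's inequality, the load exceeds $(1+\delta)\Lambda$ with probability at most $\exp(-\delta^2\Lambda/(6b))=1/(2n)$. Hence some outcome respects the bound on all $n$ channels. □

### 3.2 The Proof of Lemma 3.2

We use Finner's inequality [7] in the following form. Suppose that each event $A_j$ depends only on a subset $S_j$ of a family of independent variables, and that $x_j\ge0$ satisfy $\sum_{j:\,i\in S_j}x_j\le1$ for every $i$. Then $\Pr[\bigcap_jA_j]\le\prod_j\Pr[A_j]^{x_j}$. Lemma 5.3 of [1] is a special case.

**Proof.** Put $h_j=-\ln\Pr[\phi(j)]>0$. Finner's inequality gives $\sum_jx_jh_j\le-\ln\Pr[\phi]$.

Give channel $i$ the weight $\ln(1/f_i)$. The reliability of a group is an increasing function of its total weight. Add dummy channels of weight zero until there are at least $q^4$ channels, and sort the channels by non-increasing weight. The first $q^4$ channels form the *head*, which we cut into consecutive blocks $B_1,\ldots,B_{q^2}$ of $q^2$ channels each. The other channels form the *tail*. Let $t$ be the total weight of the tail, and let $t_j$ be the weight of the tail channels in $\phi(j)$.

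Consider the linear program that maximizes $\sum_jz_j$ over $z\ge0$, subject to
$$\sum_jz_j|\phi(j)\cap B_l|\le q^2-q\quad(1\le l\le q^2),\qquad \sum_jz_jt_j\le t,\qquad \sum_jz_jh_j\le-\ln\Pr[\phi].$$
The program is bounded, and $z=(1-1/q)x$ is a feasible solution of value at least $\nu-q^2$. A basic optimal solution $z$ has at most $q^2+2$ non-zero coordinates.

Take $\lfloor z_j\rfloor$ copies of each set $\phi(j)$. Discard the copies that meet $B_1$, of which there are at most $q^2$. If more than $q^3$ copies remain, keep only $q^3$ of them. We now have $k$ copies, where $\nu-3q^2-2\le k\le q^3$. By the last constraint, the product of their reliabilities is at least $\Pr[\phi]$. It remains to replace the copies by disjoint groups of no smaller weight.

*The head.* For $l\ge2$, replace the occurrences of channels of $B_l$ in the copies by distinct channels of $B_{l-1}$. No weight decreases. At least $q$ channels of every block remain unused, so we can give each copy one additional head channel.

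*The tail.* Represent the tail channels by consecutive half-open subintervals of $[0,t)$, with lengths equal to their weights. Represent the demands $t_j$ of the copies in the same way; they fit by the second constraint. Give each tail channel to the copy, if any, whose interval contains the left endpoint of the channel's interval. A copy then falls short of its demand by at most the weight of one tail channel, and its additional head channel makes up the difference.

Finally, delete the dummy channels. Every group has positive weight, so none becomes empty. □

## 4 Assignments of Congestion Two

Suppose that all messages have unit size and every channel carries two of them. The assignment is then a multigraph whose vertices are the messages and whose edges are the channels. Its reliability is the probability that the active edges cover all vertices.

**Theorem 4.1.** *For unit size messages and identical capacity channels, with the failure probabilities and $\epsilon$ given in binary, deciding whether $\mathsf{Cong}^\star\le2$ is $\mathcal{NP}^{\mathcal{PP}}$-complete under polynomial-time many-one reductions.*

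We force the shape of an optimal assignment by making the failure probabilities very small. The reliability is then dominated by local terms, while the quantity to be counted appears only in a term of very high order. The main work is to cancel every term of lower order that we could not compute. To do so, we pass through an intermediate model in which interactions of both signs are available.

### 4.1 The Reduction

**Constraint systems.** A *constraint system* has Boolean *choice variables*, Boolean *counted variables*, and constraints $\mathcal C_1,\ldots,\mathcal C_N$. Each constraint is a relation on one, two or three distinct variables, at most one of which is a choice variable. Each choice variable occurs in exactly one constraint, and each counted variable in exactly two. For values $\xi$ of the choice variables, let $\#(\xi)$ be the number of satisfying extensions.

Given such a system and an integer $\tau\ge1$, it is $\mathcal{NP}^{\mathcal{PP}}$-hard to decide whether $\max_\xi\#(\xi)\ge\tau$. For an arbitrary Boolean formula in place of the system, this question includes E-MAJSAT [4]. To obtain the restricted form, introduce a counted variable and a defining constraint for each gate, and require the output to be true. Then replace the $d$ occurrences of each variable by new counted variables, and link them by a path of $d$ equality constraints of arity at most three, using $d-1$ further counted variables. For a choice variable, attach the original variable to the first constraint of the path. These steps preserve $\#(\xi)$.

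By adding counted variables fixed by two unary constraints, we may assume that $N$ exceeds any given absolute constant. We set
$$L=2^{15},\qquad W=N^L,\qquad p=2^{-W},\qquad q=p(1+p),\qquad \bar p=\frac p{1+p}.$$
All constants hidden in $O(\cdot)$ are absolute.

**Networks.** Each vertex $v$ of a network has a *spin* $\sigma_v\in\{0,1\}$. We write $\langle\cdot\rangle$ for the average under the signed product measure that gives mass $1+p$ to $\sigma_v=0$ and mass $-p$ to $\sigma_v=1$. With $X_v=\sigma_v+p$, we have
$$\langle1\rangle=1,\qquad\langle X_v\rangle=0,\qquad\langle X_v^2\rangle=-q.\tag{1}$$

A *network* has a rational *field* $a_v>0$ on each vertex, and *ordinary edges* with rational *couplings* $c_e$. It may also have pairwise disjoint *switches*. A switch $x$ consists of four vertices $x^*,x^0,x^1,x^2$, called its *terminals*, and has a coupling $c_x$.

A *setting* $\xi$ chooses $\xi_x\in\{0,1,2\}$ for each switch $x$, and inserts two edges of coupling $c_x$. One joins $x^*$ to $x^{\xi_x}$, and the other joins the two remaining terminals. The *value* of the setting is
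$$Z(\xi)=\Big\langle\prod_va_v^{\sigma_v}\prod_{e=uv}(1+c_eX_uX_v)\Big\rangle,$$
where $e$ ranges over the ordinary and the inserted edges. Checking the four values of $(\sigma_u,\sigma_v)$ gives the identity
$$1+cX_uX_v=(1+cp^2)\,b(c)^{\sigma_u+\sigma_v}\,y(c)^{\sigma_u\sigma_v},\tag{2}$$
where
$$b(c)=\frac{1+cq}{1+cp^2},\qquad y(c)=1+\frac c{(1+cq)^2}.$$

We call a network *weak* if it satisfies the following conditions.

- It has $\Theta(N)$ vertices, and its ordinary edges form a simple graph.
- Every vertex has degree between 2 and 256, counting inserted edges.
- Every field lies in $[1/2,2]$.
- Every ordinary edge has $p^{O(N)}\le|c_e|\le p^L$.

The switch couplings of a weak network are left unspecified. We put $\#(\xi)=0$ if some $\xi_x$ equals 2. The next two lemmas are proved in Sections 4.2 and 4.3.

**Lemma 4.2.** *From a constraint system, one can compute in polynomial time a weak network with one switch per choice variable, and positive rationals $Z_0,\gamma$, such that the following holds. For all switch couplings $c_x\in[1,p^{-1/4}]$ and all settings $\xi$,*
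$$\Big|\frac{Z(\xi)}{Z_0}-1-\Gamma\,\#(\xi)\Big|\le\frac\Gamma3,\qquad\text{where }\Gamma=\gamma^N\prod_xc_x .$$

**Lemma 4.3.** *From a weak network, one can compute in polynomial time switch couplings $c_x\in[1,p^{-1/4}]$, a set of identical capacity channels, a set of unit size messages, and a positive rational $R_0$, such that*
$$\max\{\Pr[\phi]:\mathsf{Cong}(\phi)\le2\}=R_0\max_\xi Z(\xi).$$

**Proof of Theorem 4.1.** Membership was noted in Section 2.1. For hardness, apply the two lemmas in turn, and set
$$1-\epsilon=R_0Z_0\big(1+\Gamma(\tau-\tfrac12)\big).$$
An assignment of congestion at most two and reliability at least $1-\epsilon$ exists if and only if $\max_\xi\#(\xi)\ge\tau$. Clearly $\epsilon<1$. If $\epsilon<\prod_if_i$, no assignment is that reliable, and we output a fixed negative instance instead. □

### 4.2 The Proof of Lemma 4.2

We first show that weak edges can simulate any function of at most eight spins that is sufficiently close to 1.

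**Lemma 4.4.** *There is an absolute constant $A$ with the following property. Let $k\le8$, let $F:\{0,1\}^k\to\mathbb Q$ satisfy $|F-1|\le p^A$, and let $Q\ge A$ be an integer. Consider the graph with vertices $1,\ldots,k$ and, for each $S\subseteq\{1,\ldots,k\}$ with $|S|\ge2$, one auxiliary vertex adjacent exactly to $S$.*

*In time polynomial in $W$, $Q$ and the size of $F$, one can compute fields in $[3/4,4/3]$, couplings with $p^{Q+1}\le|c_e|\le p^L$, and a rational $F_0>0$, such that averaging the product of all field and edge factors over the auxiliary spins gives*
$$F_0\,F(\sigma)\,e^{\delta(\sigma)},\qquad|\delta(\sigma)|\le p^Q .$$

**Proof.** Whenever we insert an edge of coupling $c$, we divide the fields of its endpoints by $b(c)=1+O(p)$. By (2), the net contribution of the edge is $y(c)^{\sigma_u\sigma_v}$ times a known constant. Up to such constants, the auxiliary vertex of $S$, with couplings $(c_i)_{i\in S}$, therefore contributes
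$$\Phi_S(\sigma)=1+p-p\prod_{i\in S}y(c_i)^{\sigma_i}.$$
Expand the logarithm as a power series, and use $y^{r\sigma}=1+(y^r-1)\sigma$. The coefficient of $\prod_{i\in S}\sigma_i$ in the multilinear form of $\ln\Phi_S$ is then
$$J_S=-\sum_{r\ge1}\frac{\bar p^{\,r}}r\prod_{i\in S}\big(y(c_i)^r-1\big).\tag{3}$$
For $|c|\le p$, the number $y(c)-1$ has the sign of $c$ and absolute value between $|c|/2$ and $2|c|$. Also $|y'(c)|\le2$. In this range, all terms of (3) have the same sign, and $|\partial J_S/\partial c_i|=O(p)\le1$.

List the sets as $S_1,\ldots,S_\ell$ in order of non-increasing size, so that $\ell<256$. Define $L_\ell=L$ and $L_{j-1}=8L_j+2$. Let $A$ be an integer exceeding $L_0$ for every $k\le8$. Put
$$R_j=\ln F-\sum_{i\le j}\ln\Phi_{S_i}.$$
We choose the couplings set by set, maintaining $\|R_j\|_\infty\le p^{L_j}$. This holds for $j=0$.

At step $j$, let $t=p^{L_j}$, and let $J^*$ be the coefficient of $\prod_{i\in S_j}\sigma_i$ in $R_{j-1}$. Then $|J^*|\le2^8p^2t^8$. Set all but one of the couplings of $S_j$ equal to $t$, and let the remaining coupling $c$ vary in $[-t,t]$. At $c=\pm t$, the values of $J_{S_j}$ have opposite signs and absolute value at least $\bar p(t/2)^8>|J^*|$.

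Binary search over the non-zero multiples of $p^{Q+1}$ in $[-t,t]$ therefore finds a $c$ with $|J_{S_j}-J^*|\le2p^{Q+1}$. The comparisons can be made exactly. Indeed, by Möbius inversion, $e^{J_{S_j}}$ and $e^{J^*}$ are products and quotients of a bounded number of known rationals. Since $\|\ln\Phi_{S_j}\|_\infty=O(pt)$, we also have $\|R_j\|_\infty\le t$.

No later set contains $S_j$, so later steps do not change its coefficient. Consequently,
$$R_\ell=\alpha_0+\sum_i\alpha_i\sigma_i-\delta(\sigma),\qquad|\delta|\le2^9p^{Q+1}\le p^Q .$$
Here $|\alpha_i|\le2p^L$, and all the numbers $e^{\alpha_i}$ are computable rationals. Multiply the field of vertex $i$ by $e^{\alpha_i}$, and collect the constant factors in $F_0$. All fields are $1+O(p)$. □

**Proof of Lemma 4.2.** Create a vertex for each counted variable, a switch for each choice variable, and *link* vertices $z_1,\ldots,z_{N-1}$. The *scope* of $\mathcal C_t$ consists of its counted variables, the four terminals of its choice variable if it has one, and those of $z_{t-1},z_t$ that exist. Each scope has between two and eight vertices. Each terminal lies in one scope, and every other vertex lies in two.

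Put $\tilde X_v=-X_v/q$. By (1), for $\alpha,\beta\in\{0,1\}$,
$$\langle X_v^\alpha\tilde X_v^\beta\rangle=\begin{cases}1&\text{if }\alpha=\beta,\\0&\text{otherwise.}\end{cases}\tag{4}$$
For a vertex $v$ in the scopes of $\mathcal C_t$ and $\mathcal C_{t'}$, $t<t'$, write $Y_{v,t}=X_v$ and $Y_{v,t'}=\tilde X_v$. Define
$$G_t=Y_{z_{t-1},t}\,Y_{z_t,t}\sum_{\alpha\text{ satisfying }\mathcal C_t}\tilde X_{x^*}\tilde X_{x^{\alpha_x}}\prod_uY_{u,t}^{\alpha_u}.$$
Here $x$ is the choice variable of $\mathcal C_t$, and $u$ ranges over its counted variables. Factors that refer to a missing link or choice variable are omitted.

There are at most eight terms, each with at most six factors of absolute value at most $1/p$. Hence $|G_t|\le p^{-7}$. Let $\gamma=p^{A+7}$ and $F_t=1+\gamma G_t$. Let $H_\xi$ be the product of the factors $1+c_xX_uX_v$ over all inserted edges. We claim that
$$\Big\langle H_\xi\prod_{t=1}^NF_t\Big\rangle=1+\Gamma\,\#(\xi).\tag{5}$$

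Expand the product as $\sum_I\gamma^{|I|}\prod_{t\in I}G_t$, over $I\subseteq\{1,\ldots,N\}$.

- The empty set contributes $\langle H_\xi\rangle=1$, because the inserted edges form a matching.
- If $I$ is non-empty and proper, some link vertex occurs in exactly one factor, so the contribution is zero.
- If $I=\{1,\ldots,N\}$, then (4) forces the two local values of every counted variable to agree, and each link contributes 1. A switch contributes $c_x$ if $\alpha_x=\xi_x$, and zero otherwise. The total is $\Gamma\,\#(\xi)$.

This proves (5).

Now apply Lemma 4.4 to each $F_t$, with $Q=(A+10)N$. Multiply the fields at shared vertices, and let $Z_0$ be the product of the constants $F_0$. A vertex gains between 1 and 127 neighbors from each scope containing it, and auxiliary vertices have between 2 and 8 neighbors. Thus the network is weak.

The quantity $Z(\xi)/Z_0$ is the left side of (5) with an extra factor $e^{\sum_t\delta_t}$ inside the average. The signed measure has total variation $(1+2p)^{O(N)}\le2$. Moreover, $|\prod_tF_t|\le2$ and $|H_\xi|\le p^{-2N}$. The error is therefore at most
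$$8Np^{Q-2N}=8Np^N\gamma^N\le\Gamma/3 .$$
□

### 4.3 The Proof of Lemma 4.3

We first replace the weak edges by paths of strong positive edges, and turn these edges into channels. This gives an intended assignment $\phi_\xi$ for each setting $\xi$. We then use the freedom left in the couplings to make every other assignment less reliable.

**Proof.** Let $\theta=2^{-12}$.

*Replacing edges by paths.* By (1), averaging over a vertex $z$ of field 1 turns $(1+cX_uX_z)(1+c'X_zX_v)$ into $1-qcc'X_uX_v$. A path with couplings $c_1,\ldots,c_\ell$ and internal fields 1 is therefore equivalent to one edge of coupling $(-q)^{\ell-1}c_1\cdots c_\ell$.

Consider an ordinary edge of coupling $c$, and write $|c|=q^\eta$, so that $L\le\eta=O(N)$. Choose an integer $\ell$ within distance 2 of $(\eta+1)/(1-2\theta)$, such that $(-1)^{\ell-1}$ is the sign of $c$. Then $L\le\ell=O(N)$. Let
$$P=|c|\,q^{1-\ell},\qquad T=\lfloor\log_2P\rfloor .$$
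We have $\log_2P=(\ell-1-\eta)\log_2(1/q)$ and $|(\ell-1-\eta)/\ell-2\theta|\le2/\ell\le\theta/4$. Hence $T/\ell\in[\frac32\theta W,\frac52\theta W]$.

Replace the edge by a path of length $\ell$, and give the new edges integer *exponents* $w_1,\ldots,w_\ell$ with sum $T$. Set $c_i=2^{w_i}$ for $i<\ell$, and define $c_\ell$ by $c_1\cdots c_\ell=P$. Then $2^{w_\ell}\le c_\ell<2^{w_\ell+1}$. This replacement does not change $Z(\xi)$. Each switch $x$ also receives an integer exponent $w_x$, and we set $c_x=2^{w_x}$.

The exponents will be chosen below, all in $[\theta W,3\theta W]$. In particular, $c_x\in[1,p^{-1/4}]$. Let $V$ be the new vertex set.

Give each path edge its own *color*, and give the two edges of a switch a common color. Thus there is one exponent per color, and the set of colors at a vertex does not depend on $\xi$. We will use the following property:

$(*)$ Every vertex sees at least two colors, and two distinct vertices share at most one color.

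*The channels.* Each edge $e$, including each of the two edges of a switch, becomes a channel. For each $v\in V$, create four messages $v,v_0,v_1,v_2$ and four further channels $k_v,g_v^1,g_v^2,h_v$. There are $m=4|V|$ messages and $n$ channels, where $m\le n$ and $\Omega(N)\le n\le O(N^2)$.

Let $d_v$ be the sum of the exponents at $v$, so that $2\theta W\le d_v<W/4$. The following table defines $\phi_\xi$, a *nominal weight* $\omega$ for each channel, and the failure probabilities.

| Channel | Messages in $\phi_\xi$ | Nominal weight | Failure probability |
|---|---|---|---|
| edge $e=uv$ | $u,v$ | $w_e$ | $1/y(c_e)$ |
| $k_v$ | $v,v_0$ | $W-d_v$ | $\kappa_v$ |
| $g_v^i$, $i=1,2$ | $v_0,v_i$ | $d_v/2$ | $2^{-\lfloor d_v/2\rfloor}$ |
| $h_v$ | $v_1,v_2$ | $W-d_v/2$ | $2^{-W+\lfloor d_v/2\rfloor}$ |

Thus a triangle hangs from each vertex. In $\phi_\xi$, the channels of every message have total nominal weight exactly $W$. Hence $2\sum_i\omega(i)=mW$.

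To define $\kappa_v$, let $r_v$ be the probability that the triangle $g_v^1,g_v^2,h_v$ delivers $v_1$ and $v_2$. Let $r'_v$ be the probability that it delivers all of $v_0,v_1,v_2$. Both lie in $[1/2,1]$. Put
$$\lambda_v=\bar p\,a_v\prod_{e\ni v}b(c_e)y(c_e),\qquad\frac{\kappa_v}{1-\kappa_v}=\frac{r_v}{r'_v}\cdot\frac{\lambda_v}{1-\lambda_v}.$$
These numbers do not depend on $\xi$. We have $b(c_e)=1+o(1)$ and $y(c_e)=2^{w_e+O(1)}$, and the degrees are bounded. So $\lambda_v=2^{-W+d_v+O(1)}$, and every channel satisfies
$$f_i=2^{-\omega(i)+O(1)}\in(0,1).\tag{6}$$

*The reliability of $\phi_\xi$.* Condition on the states of the edge channels. If some edge at $v$ is active, the messages $v,v_0,v_1,v_2$ are all delivered with probability $D_v=(1-\kappa_v)r_v+\kappa_vr'_v$. Otherwise, this probability is $(1-\kappa_v)r_v=(1-\lambda_v)D_v$. Expanding the product over $v$ and averaging over the edge channels gives
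$$\frac{\Pr[\phi_\xi]}{\prod_vD_v}=\sum_{U\subseteq V}\ \prod_{v\in U}(-\lambda_v)\prod_{e\cap U\ne\emptyset}f_e=\sum_{U\subseteq V}\ \prod_{v\in U}\Big(-\bar p\,a_v\prod_{e\ni v}b(c_e)\Big)\prod_{e\subseteq U}y(c_e).$$
Identify $U$ with the set of vertices of spin 1. Then (2) yields
$$\Pr[\phi_\xi]=R_0Z(\xi),\qquad R_0=\frac{\prod_vD_v}{(1+p)^{|V|}\prod_e(1+c_ep^2)},\tag{7}$$
and $R_0$ does not depend on $\xi$.

*Choosing the exponents.* Regard $W$ and the exponents as indeterminates. The nominal weight of a channel set $S$ is a linear form
$$\omega(S)=\mu_0W+\sum_\chi\mu_\chi w_\chi,$$
where $\chi$ ranges over the colors, $\mu_0$ is an integer, and $\mu_\chi\in\frac12\mathbb Z$. Call $S$ *balanced* if $\mu_0=1$ and all $\mu_\chi$ vanish. With $\Delta=n^3$, we choose the exponents so that
$$|\omega(S)-W|<\Delta/4\quad\Longrightarrow\quad S\text{ is balanced.}\tag{8}$$

Let $B=2/\theta=2^{13}$. Every nominal weight is at least $\theta W$, so a set of more than $B$ channels has weight above $2W$. If all $\mu_\chi$ vanish and $\mu_0\ne1$, then $|\omega(S)-W|\ge W$. It remains to handle the sets with $|S|\le B$ and some $\mu_\chi\ne0$. There are at most $J=(n+1)^B$ of them.

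The *free* exponents are those of the switches and the first $\ell-1$ exponents on each path. Substitute $w_\ell=T-\sum_{i<\ell}w_i$ on each path. We claim that each of the remaining forms is still non-constant. Otherwise, its switch coefficients vanish, and its coefficients are equal along each path. But a channel involves at most two colors of a given path, so $S$ involves at most $2B<\ell$ of them. Each path thus has a zero coefficient, and all $\mu_\chi$ vanish, a contradiction.

Fix the free exponents one at a time. The candidates are $\lfloor T/\ell\rfloor+j\Delta$ on a path, and $\lfloor2\theta W\rfloor+j\Delta$ on a switch, for $0\le j\le J$. Consider the moment when the last free exponent with a non-zero coefficient in $\omega(S)$ is fixed. The candidates give values of $\omega(S)$ that are at least $\Delta/2$ apart, so $S$ excludes at most one candidate. Some candidate is always left, and (8) follows.

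Finally, $n(J\Delta+1)=O(N^{2B+8})\le\theta W/2$. Hence all exponents, including the dependent ones, lie in $[\theta W,3\theta W]$.

*The balanced sets.* A balanced set contains exactly one channel of type $k$ or $h$, say at the vertex $v$. The forms of its other channels have non-negative coefficients, and must add up to $d_v$ or to $d_v/2$, respectively. They can therefore involve only colors at $v$. By $(*)$, this excludes every channel $g_u^i$ with $u\ne v$. Comparing coefficients leaves the following possibilities:

1. $\{h_v,g_v^1\}$;
2. $\{h_v,g_v^2\}$;
3. $\{k_v,g_v^1,g_v^2\}$;
4. $k_v$ together with exactly one edge channel of each color at $v$.

*Optimality.* Let $\psi$ be a most reliable assignment of congestion at most two. By (6) and the union bound, each $\phi_\xi$ fails with probability at most $m2^{-W+O(1)}$. The same bound therefore holds for $\psi$, and for the loss of any single message under $\psi$. By (6) again,
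$$\omega(\psi(j))\ge W-O(n)\quad\text{for every message }j.$$
On the other hand, $\sum_j\omega(\psi(j))\le2\sum_i\omega(i)=mW$. It follows that $|\omega(\psi(j))-W|=O(n^2)<\Delta/4$ for every $j$. By (8), every set $\psi(j)$ is balanced. Moreover, every channel carries exactly two messages. Otherwise, the sum would fall short of $mW$ by at least $\theta W$, whereas the shortfall is $O(n^2)$.

Fix $v$, and let $m_1,\ldots,m_4$ count the messages whose sets are of the four kinds above at $v$. The loads of $h_v,g_v^1,g_v^2,k_v$ give
$$m_1+m_2=m_1+m_3=m_2+m_3=m_3+m_4=2 .$$
Hence $m_1=m_2=m_3=m_4=1$, and we may name these messages $v_1,v_2,v_0,v$. Every path edge then carries its two endpoints. Each terminal of a switch uses exactly one of the two channels of that switch, and each of these channels carries two terminals. This pairs up the terminals.

Thus $\psi$ equals some $\phi_\xi$, up to renaming the messages and exchanging the two identical channels of a switch. The lemma now follows from (7).

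*Complexity.* The choice of exponents examines polynomially many sets and candidates. All failure probabilities and $R_0$ are given by explicit formulas of polynomial size in rationals of polynomial bit length. □

*Remark.* The last two parts of the proof also show that optimal assignments can have essentially any shape. Take any simple graph of minimum degree at least two, number its edges $e=1,2,\ldots$, and hang a triangle from each vertex as above. Let $w_e=16^e\Delta$ and $f_i=2^{-\omega(i)}$, with $\Delta$ and then $W$ sufficiently large. Since $|\mu_\chi|\le3$, property (8) holds. The resulting graph is therefore the unique most reliable assignment of congestion two, up to renaming the messages. In contrast, for equal failure probabilities and under the hypotheses of Lemma 5.3 of [1], a partition assignment is optimal.

## 5 The Threshold for Certification

**Theorem 5.1.** *The following statements hold for identical capacity channels with failure probabilities and $\epsilon$ given in binary, both for arbitrary and for unit message sizes.*

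*(a) There is a certification scheme of overhead $3/2$. There is none of overhead $\rho<3/2$, unless $\mathcal{NP}=\mathcal{NP}^{\mathcal{PP}}$.*

*(b) A fault-tolerant assignment of congestion at most $\frac32\mathsf{Cong}^\star$ can be found in polynomial time with an $\mathcal{NP}$ oracle. No ratio $\rho<3/2$ is achievable in polynomial time with an oracle from the Polynomial Hierarchy, unless the hierarchy collapses.*

*(c) $\rho$-Gap Congestion is $\mathcal{NP}^{\mathcal{PP}}$-complete for $1\le\rho<3/2$, and $\mathcal{NP}$-complete for $3/2\le\rho<2$.*

**Proof.** Let $C$ be the constant of Theorem 3.3. The scheme in (a) checks that the assignment is $C$-simple and computes its reliability.

The existence of a fault-tolerant $C$-simple assignment of congestion at most a given bound, extending a given partial assignment, is an $\mathcal{NP}$ question. Binary search and prefix search therefore find a best such assignment, which gives the algorithm in (b). The same question, with the bound $3\Lambda/2$, places $\rho$-Gap Congestion in $\mathcal{NP}$ for $\rho\ge3/2$.

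For $\rho<3/2$, an integer that is at most $2\rho$ is at most 2. Hence a scheme of overhead $\rho$ would place the problem of Theorem 4.1 in $\mathcal{NP}$. Likewise, a $\rho$-approximation algorithm would decide that problem, and the problem is a special case of $\rho$-Gap Congestion. The collapse in (b) follows from Toda's theorem $\mathcal{PH}\subseteq\mathcal P^{\mathcal{PP}}$ [16].

Finally, two unit size messages have $\mathsf{Cong}^\star=1$ if $K$ can be partitioned into $K_1,K_2$ with $\Pr[K_1]\Pr[K_2]\ge1-\epsilon$, and $\mathsf{Cong}^\star=2$ otherwise. Deciding whether such a partition exists is $\mathcal{NP}$-complete [1, Section 2.2]. This gives $\mathcal{NP}$-hardness for every $\rho<2$. □

## 6 Open Problems

The lower bound of $3/2$ applies to related capacity channels as well, but the proof of Theorem 3.3 uses the equality of the capacities. We do not know the exact price of certification for related capacities.

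Our reduction needs exponentially small failure probabilities. It would be interesting to know whether the problem remains $\mathcal{NP}^{\mathcal{PP}}$-complete when these probabilities are bounded away from 0 and 1, or when they are all equal.

For unit size messages and identical capacities, congestion one is an $\mathcal{NP}$-complete question and congestion two is an $\mathcal{NP}^{\mathcal{PP}}$-complete one. The remark after Theorem 3.3 shows that congestion $(1+\delta)\mathsf{Cong}^\star+1$ can be certified for every fixed $\delta>0$. Can congestion $\mathsf{Cong}^\star+1$ always be certified?
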